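# Gibbs Sampling for Conditional Distributions in Poisson and Binomial Regression: A Determinant Criterion for Arbitrary Integer Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact conditional inference is considered for $N$ independent Poisson or binomial counts, with an arbitrary integer design matrix for the nuisance parameters. Let $\omega$ be the least generalized variance, per dimension, that a set of further integer linear statistics retains after regression on the nuisance statistics. Suppose $\omega$ exceeds a constant multiple of $\log^2N$. Then a Gibbs sampler using no integer moves reproduces the conditional distribution of the data, smoothed by normal noise, in logarithmically many sweeps. If the full model meets the same condition, the statistics of interest are sampled without smoothing, with exponentially small error on average over the data. Conditioning then loses a fraction $O(1/\omega)$ of the information. Conversely, if $\omega$ is below a small multiple of $1/\log^2N$ and the cell variances exceed a multiple of $\log^2N$, conditioning destroys almost all information about the coefficient of some estimable covariate. All constants are absolute. Sparse tables are not covered.

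## 1. Introduction

This paper asks how large a sample must be, for a given design matrix, before the conditional distributions of a discrete generalized linear model behave as though the responses were continuous. It also gives a Gibbs sampler for use beyond that point. The responses $Y_1,\dots,Y_N$ are independent Poisson or binomial counts, with mass functions $p_j$, means $\mu_j$, variances $v_j$ and canonical parameters

$$\eta=o+U\gamma. \tag{1}$$

Here $U$ is an $N\times d$ integer matrix of rank $d$, $\gamma$ is a nuisance parameter, and the known offset $o$ carries the hypothesized values of the parameters of interest. Exact inference uses the distribution $\pi$ of $Y$ given $S=U^{\mathsf T}Y$, or the distribution that $\pi$ induces on a statistic $T=X^{\mathsf T}Y$.

Kolassa and Tanner (1994) simulated $T$ by Gibbs sampling from the double saddlepoint approximation of Skovgaard (1987). Kolassa (1999) studied this chain for $n$ replicates of a fixed design, and gave the order $O(1/n)$ for its error. Both the constant and the least admissible $n$ depend on the design in an unspecified way. An example in the same paper shows that this dependence is arithmetic: when the counts are less than $i$, conditioning on the single covariate $(1,i,i^2,\dots)$ reveals all of them.

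Other methods need special knowledge of the integer solutions of $U^{\mathsf T}g=0$. Markov bases [Diaconis and Sturmfels (1998)] can be arbitrarily complicated even for three-way tables [De Loera and Onn (2006)]. Walks on lattice bases [Hara, Aoki and Takemura (2011)] and rounding schemes [Dyer, Kannan and Mount (1997), Booth and Butler (1999)] depend on a suitable basis. The local limit theorems of Barvinok and Hartigan (2010) and Kuperberg, Lovett and Peled (2017) assume short integer vectors adapted to the design. The saddlepoint bounds of Tang and Reid (2021) and Katsevich (2025) concern densities, in dimensions small compared with the square root of the sample size.

Instead, the design will be measured here by one number. Let $V=\operatorname{diag}(v_j)$ and

$$J(X\mid U)=X^{\mathsf T}VX-X^{\mathsf T}VU(U^{\mathsf T}VU)^{-1}U^{\mathsf T}VX .$$

This is the efficient information for the coefficients of $X$. Its determinant is a ratio of information determinants, of the kind appearing in the double saddlepoint formula. Define

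$$\omega=\omega(U)=\inf_{k\ge1}\ \inf_X\ \{\det J(X\mid U)\}^{1/k}, \tag{2}$$

where $X$ runs over the $N\times k$ integer matrices for which $(U,X)$ has rank $d+k$. Put $\omega=\infty$ if $d=N$. Replicating the design $n$ times multiplies $\omega$ by $n$.

Write $\ell=(1+\log N)^2$. Throughout, $c$ and $C$ are positive absolute constants that may change between appearances, and $C_0$ is a sufficiently large absolute constant. Nothing is assumed about $d$ or the size of the entries of $U$. There are three main results.

1. If $\omega\ge C_0\ell$, a Gibbs sampler with contraction rate $5/6$ simulates $\pi$ convolved with normal noise, whose relative variance may be as small as $C_0\ell/\omega$. If also $\omega(U,X)\ge C_0\ell$, it simulates $T$ itself. For $n$ replicates of any fixed design, the average equilibrium error for $T$ is exponentially small in $n$, with no irreducibility condition (Theorem 3.3).
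2. If $\omega\ge C_0\ell$, conditioning loses at most a fraction $C/\omega$ of the efficient information about any coefficient (Theorem 4.1).
3. If all $v_j\ge C_0\ell$, conditioning on $S$ in effect conditions on a larger model, identified by determinants up to factors of order $\ell$. This model is strictly larger when $\omega<1/(C_0\ell)$ (Theorem 4.3).

Thus, among models with cell variances at least $C_0\ell$, the passage from degenerate to efficient exact inference occurs at $\omega=1$, up to a factor of order $\ell$ on each side. This logarithmic gap is not closed here. The condition $\omega\ge C_0\ell$ forces each count not determined by $S$ to have variance at least $C_0\ell$, so it excludes sparse tables and unreplicated binary data. It does allow $d$ to be of order $N$ with a total count of order $N\log^2N$.

The deep ingredient is the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). For normal weights, replacing lattice sums by integrals is the smoothing method of Micciancio and Regev (2007) and Regev (2009), and its link with determinants was proposed by Dadush and Regev (2016). The present paper carries these ideas to exponential families whose conditional distributions need not be close to normal in total variation.

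Section 2 gives the lattice and mixture approximations. Section 3 defines and analyzes the chain, Section 4 treats information, and Section 5 examines particular designs.

## 2. Lattice and mixture approximation background

This section shows that normal densities may be integrated instead of summed, and that large counts are nearly mixtures of normal variables.

### 2.1. Lattice terminology

Give $\mathbb R^N$ the norm $\|x\|^2=\sum v_jx_j^2$, and let $\tilde x$ be the residual of $x$ after orthogonal projection on the columns of $U$. Then $\mathcal M=\{\tilde x:x\in\mathbb Z^N\}$ is a lattice of rank $N-d$. For a lattice $\mathcal L$, let $D(\mathcal L)$ be the Gram determinant of a basis, with $D(\{0\})=1$. Since $J(X\mid U)$ is the Gram matrix of the residuals of $X$,

$$\omega=\inf_{\{0\}\ne\mathcal L\subset\mathcal M}D(\mathcal L)^{1/\operatorname{rank}\mathcal L}.$$

Only finitely many sublattices have $D$ below a given bound, so $\omega>0$.

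A *move* is an integer vector $g$ with $U^{\mathsf T}g=0$. The moves form a direct summand of $\mathbb Z^N$. Hence $\mathcal M$ is their dual lattice under the pairing $\tilde x^{\mathsf T}g=x^{\mathsf T}g$.

**Theorem 2.1** [Regev and Stephens-Davidowitz (2024), Theorem 1.2]. *There is an absolute constant $C_1$ such that, if a Euclidean lattice $\mathcal L$ has rank at most $N$ and all its sublattices have $D\ge1$, then*
$$\sum_{r\in\mathcal L\setminus\{0\}}\exp(-C_1\ell\|r\|^2)\le\tfrac12 .$$

See Letwin, Reis and Rothvoss (2026) for recent related work. Suppose every nonzero sublattice of $\mathcal L$ has $D^{1/\operatorname{rank}}\ge h$. Nonzero vectors then have $\|r\|^2\ge h$. Use this for half of the exponent, and the rescaled theorem for the other half, to obtain

$$\sum_{r\in\mathcal L\setminus\{0\}}e^{-a\|r\|^2}\le\tfrac12e^{-ah/2}\qquad\text{if } ah\ge2C_1\ell. \tag{3}$$

### 2.2. Sums and integrals over fibers

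A *fiber* is a set $F=\{y\in\mathbb R^N:U^{\mathsf T}y=s\}$ containing an integer point. Write $\sum_F$ for summation over $F\cap\mathbb Z^N$, negative entries included. Write $\int_F$ for integration against Lebesgue measure on $F$, scaled so that there is one integer point per unit volume.

**Lemma 2.2.** *Let $\phi$ be a normal density on $\mathbb R^N$ with any mean, and with a diagonal covariance matrix at least $\kappa V$. If $\kappa\omega\ge C_1\ell$, then for every fiber,*

$$\Big|\sum\nolimits_F\phi-\int_F\phi\Big|\le\tfrac12e^{-\kappa\omega}\int_F\phi. \tag{4}$$

*If also $g\in\mathbb R^N$ satisfies $U^{\mathsf T}g=0$ and $\sum g_j^2/v_j\le1$, then the derivative along $g$ satisfies*

$$\Big|\sum\nolimits_F\partial_g\phi\Big|\le C\kappa^{-1/2}e^{-\kappa\omega}\sum\nolimits_F\phi. \tag{5}$$

*Proof.* Let $a_j\ge\kappa v_j$ be the variances. Under $\phi$ conditioned on $F$, the variance of $r^{\mathsf T}y$ for $r\in\mathcal M$ is
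$$\min_\gamma\sum_ja_j(r-U\gamma)_j^2\ge\kappa\|r\|^2 .$$
The Fourier transform of $\phi|_F$ at $r$ therefore has modulus at most $\exp(-2\pi^2\kappa\|r\|^2)\int_F\phi$. Poisson summation and (3) give (4).

Differentiation multiplies the modulus by $2\pi|r^{\mathsf T}g|$. This vanishes at $r=0$, and is at most $2\pi\|r\|\le C\kappa^{-1/2}\exp(\pi^2\kappa\|r\|^2)$. Poisson summation, (3) and (4) now give (5). □

### 2.3. Normal mixture approximations

Let $p$ be a Poisson or binomial mass function with mean $\mu$ and variance $v$, and let $K$ be the cumulant generating function of $Y-\mu$. In both families $|K'''|\le K''$ on the real line. Hence

$$ve^{-|\theta|}\le K''(\theta)\le ve^{|\theta|},\qquad\text{and}\qquad K(\theta)\le v\theta^2\ \text{ for }|\theta|\le1. \tag{6}$$

For $\alpha\in\{0,1/5\}$, put $G_\alpha(\theta)=K(\theta)-\alpha v\theta^2/2$ and

$$f_\alpha(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{G_\alpha(it)-it(z-\mu)\}\,dt.$$

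Then $f_0=p$ on the integers, and $f_0$ is the convolution of $f_{1/5}$ with the $N(0,v/5)$ density. Let $\nu$ equal $f_{1/5}$ on the interval $|z-\mu|\le v/50$ and vanish elsewhere. Let $w$ be the convolution of $\nu$ with the $N(0,v/5)$ density.

**Lemma 2.3.** *There are absolute constants $v_0$ and $c_1>0$ such that the following hold when $v\ge v_0$.*

(i) *On its interval, $\nu>0$ and $(\log\nu)''\le-1/v$. Also $|(\log\nu)'(\mu)|\le C/v$.*

(ii) $\sum_{y\in\mathbb Z}e^{c_1|y-\mu|}\,|w(y)-p(y)|\le e^{-c_1v}$.

(iii) *Some function $\psi$ satisfies $\sum_{y\in\mathbb Z}|w'(y)+\psi(y)p(y)|\le e^{-c_1v}$ and $\mathrm E\{v\psi(Y)-(Y-\mu)\}^4\le C$.*

*Proof.* Drop the subscript $\alpha$. For real $\theta$, both families satisfy
$$|\exp\{K(\theta+it)-K(\theta)\}|\le\exp\{-K''(\theta)(1-\cos t)\}.$$
Let $|\theta|\le1/20$ and $|t|\le\pi$. By (6) and $1-\cos t\ge2t^2/\pi^2$,

$$|\exp\{G(\theta+it)-G(\theta)\}|\le e^{-vt^2/20}. \tag{7}$$

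In this range $0.75v\le G''(\theta)\le1.06v$, and $G''(\theta)\le0.86v$ if $\alpha=1/5$. Furthermore,

$$\big|e^{G(\theta+it)-G(\theta)-itG'(\theta)}-e^{-G''(\theta)t^2/2}\big|\le Cv|t|^3e^{-cvt^2}. \tag{8}$$

For $v|t|^3\le1$ this is Taylor's theorem, since $|K'''|\le Cv$ on the complex unit disc. For $v|t|^3>1$ it follows from (7).

If $|z-\mu|\le v/50$, the equation $G'(\theta)=z-\mu$ has a root $\theta_z$ with $|\theta_z|\le1/20$. For other $z$, let $\theta_z$ be the root belonging to the nearer endpoint. The function $e^G$ is entire, so the path of integration may be moved to real part $\theta=\theta_z$:

$$f(z)=e^{G(\theta)-\theta(z-\mu)}I(z)+R(z),\qquad I(z)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{G(\theta+it)-G(\theta)-it(z-\mu)}\,dt .$$

Hold $\theta$ fixed when differentiating in $z$. The term $R$ comes from the segments at height $\pm\pi$. Since $G(u)-u(z-\mu)\le0$ for $u$ between $0$ and $\theta$, (7) shows that $R$, $R'$ and $R''$ are $O(e^{-v/3})$.

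Inside the interval, the factor multiplying $I$ is at least $e^{-v/1000}$. Integrating (8) against $1$, $|t|$ and $t^2$ gives
$$I=\frac{1+O(v^{-1/2})}{\sqrt{2\pi G''(\theta)}},\qquad \frac{I'}{I}=O(1/v),\qquad \frac{I''}{I}=-\frac{1+O(v^{-1/2})}{G''(\theta)}.$$
Thus $f>0$ there, and

$$(\log f)'(z)=-\theta_z+O(1/v),\qquad(\log f)''(z)=-\frac{1+O(v^{-1/2})}{G''(\theta_z)}. \tag{9}$$

This proves (i).

Outside the interval, the factor multiplying $I$ is at most $e^{-cv}$, so $|f|+|f'|\le Ce^{-cv}$. Consequently $|w-f_0|+|w'-f_0'|\le Ce^{-cv}$ on the whole line. For $|y-\mu|>v$, each of $p(y)$, $w(y)$ and $|w'(y)|$ is at most $e^{-|y-\mu|/4}$; use (6) for $p$, and $0\le\nu\le1$ with the normal tail for the others. Summing separately over $|y-\mu|\le v$ and $|y-\mu|>v$ proves (ii) for small $c_1$.

For (iii), take $\psi=-f_0'/f_0$ inside the interval and $\psi(y)=(y-\mu)/v$ outside. The preceding bounds give the first assertion. By (9) and (6),
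$$|v\psi(y)-(y-\mu)|\le C\{1+(y-\mu)^2/v\},$$
which gives the second. □

## 3. The proposed chain

If the $j$th unit vector lies in the column space of $U$, then $S$ determines $Y_j$. Such cells may be held fixed and removed, and redundant columns of $U$ dropped, without changing $\omega$ or the conditional distribution of the other cells. Assume this has been done. Taking $X$ in (2) to be a unit vector then shows that

$$v_j\ge\omega\qquad\text{for all }j. \tag{10}$$

Let $y^\circ$ be the observed data and $F$ its fiber. Let $p_j^\circ$ be the member of the $j$th response family with mean $y_j^\circ$, and let $b_j$ and $\eta_j^\circ$ be its variance and canonical parameter. The chain is defined when all $b_j\ge v_0$. Construct $\nu_j$ and $w_j$ from $p_j^\circ$ as in Section 2.3, and put
$$B=\operatorname{diag}(b_j),\qquad \theta=o-\eta^\circ,\qquad |y|_b^2=\sum_j y_j^2/b_j .$$
Starting from $y^{(0)}=y^\circ$, sweep $m$ consists of two steps.

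1. Draw $z_1,\dots,z_N$ independently, from densities proportional to $\nu_j(z)\exp\{-5(y_j^{(m-1)}-z)^2/(2b_j)\}$.
2. Draw $y^{(m)}$ from $N(z+B\theta/5,\ B/5)$ conditioned on $F$.

Step 2 is performed by drawing an unconstrained normal vector and projecting it on $F$ in the norm $|\cdot|_b$. Neither step involves $\gamma$ or any move. This is data augmentation [Tanner and Wong (1987)] for the joint density proportional to

$$\prod_j\nu_j(z_j)\exp\{-5(y_j-z_j)^2/(2b_j)+\theta_jy_j\},\qquad y\in F. \tag{11}$$

Its $y$-marginal $\tilde\pi$ has density proportional to $\prod_jw_j(y_j)e^{\theta_jy_j}$ on $F$. Let $\bar\pi$ be the distribution on $F\cap\mathbb Z^N$ proportional to the same function.

To simulate an integer statistic $T=X^{\mathsf T}Y$, perform step 1 of sweep $m+1$. Then draw $T^{(m)}$ from $\{X^{\mathsf T}y:y\in F\cap\mathbb Z^N\}$, with probabilities proportional to the normal density that $X^{\mathsf T}y$ would have in step 2. For scalar $T$ this is a discrete normal draw on an arithmetic progression. In general its dimension is that of $T$.

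### 3.1. Convergence of the chain

The following coupling is of the kind used for the proximal sampler by Lee, Shen and Tian (2021).

**Theorem 3.1.** *If all $b_j\ge v_0$, then for every design, every starting point in $F$ and every $m\ge1$,*
$$\|\operatorname{law}(y^{(m)})-\tilde\pi\|_{\rm TV}\le6\,(5/6)^m\,\mathrm E|y^{(1)}-y^{(0)}|_b .$$

*Proof.* In one coordinate, the density in step 1 is proportional to $\exp\{-Q(z)+5yz/b\}$ on an interval, where $Q''\ge6/b$ by Lemma 2.3(i). Take $y'>y$ and $\delta=5(y'-y)/6$. The density for $y'$ has increasing ratio to the density for $y$. It has decreasing ratio to the density for $y$ shifted right by $\delta$, because $Q'(z)-Q'(z-\delta)\ge5(y'-y)/b$. Corresponding quantiles therefore differ by an amount in $[0,\delta]$.

Couple two chains by quantiles in step 1 and by common noise in step 2. Projection does not increase distance, so each sweep contracts $|\cdot|_b$ by the factor $5/6$. Let $\Delta$ be the mean distance from $y^{(0)}$ to a draw from $\tilde\pi$. The triangle inequality gives $\Delta\le\mathrm E|y^{(1)}-y^{(0)}|_b+5\Delta/6$.

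Start the second chain in equilibrium. In sweep $m$ the two vectors $z$ are at mean distance at most $(5/6)^m\Delta$. The two normal distributions of step 2 differ in total variation by at most $\sqrt{5/(2\pi)}<1$ times the distance between these vectors. □

### 3.2. Accuracy of the sampled distribution

Expectations below include averaging over $y^\circ$ drawn from (1). Since $\omega\ge C_0\ell$, fixed powers of $N$ may be absorbed into factors $e^{-c\omega}$.

**Lemma 3.2.** *Let $\omega\ge C_0\ell$. There is an event $\mathcal A$, of probability at least $1-e^{-c\omega}$, on which all $b_j\ge\max(v_0,v_j/2)$, and for which*
$$\mathrm E\big[\|\pi-\bar\pi\|_{\rm TV};\mathcal A\big]\le e^{-c\omega},\qquad \mathrm E\big[|y^{(1)}-y^\circ|_b;\mathcal A\big]\le C\sqrt N .$$

*Proof.* Let $c_2=\min(c_1/2,1/10)$, and let $\mathcal A$ be the event that $|y_j^\circ-\mu_j|\le c_2v_j$ for all $j$. The probability bound follows from (6) and (10). Put $\theta^*=\eta-\eta^\circ=\theta+U\gamma$. On $\mathcal A$, (6) gives
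$$|\theta_j^*|\le2|y_j^\circ-\mu_j|/v_j\le c_1,\qquad v_j/2\le b_j\le2v_j .$$
Replacing $\theta$ by $\theta^*$ changes neither the chain nor $\bar\pi$.

The true mass function $p_j$ is $p_j^\circ(y)\exp\{\theta_j^*(y-y_j^\circ)\}$ times a constant, which is at most 1 by Jensen's inequality. Let $w_j^*$ be $w_j$ multiplied by the same two factors. Lemma 2.3(ii) gives $\sum_y|w_j^*-p_j|\le e^{-c_1v_j/2}$.

To remove the dependence on the data, let $e_j(y)$ be the sum of $|w_j^*(y)-p_j(y)|$ over the values of $y_j^\circ$ allowed by $\mathcal A$. There are at most $v_j+1$ of these, so $\sum_ye_j(y)\le e^{-cv_j}$. On $\mathcal A$,
$$\Big|\prod_jw_j^*-\prod_jp_j\Big|\le H:=\prod_j(p_j+e_j)-\prod_jp_j .$$
The function $H$ is nonrandom, and its sum over $\mathbb Z^N$ is at most $e^{-c\omega}$. Normalizing on $F$ gives
$$\|\pi-\bar\pi\|_{\rm TV}\le\frac{\sum_FH}{\mathrm P(Y\in F)} .$$
Averaging over fibers proves the first bound.

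By Lemma 2.3(i), the density of $z_j$ in the first sweep has its mode within $C$ of $y_j^\circ$. Its logarithm has second derivative at most $-6/b_j$, so $\mathrm E[(z_j-y_j^\circ)^2\mid y^\circ]\le Cb_j$. Also
$$|B\theta^*|_b^2\le C\sum_j(y_j^\circ-\mu_j)^2/v_j$$
on $\mathcal A$, and the noise in step 2 has mean squared norm $N/5$. Each of the three contributions thus has mean square at most $CN$. Projection on $F$ fixes $y^\circ$, and the second bound follows. □

In the next theorem the error is counted as 1 when the chain is undefined.

**Theorem 3.3.** (a) *Let $0<\kappa\le1$ and $\kappa\omega\ge C_0\ell$. Fix a diagonal matrix $\Gamma\ge\kappa V$. Let $\xi$ be independent noise, distributed as $N(0,\Gamma)$ conditioned on $U^{\mathsf T}\xi=0$. Then, for $m\ge1$,*
$$\mathrm E\big\|\operatorname{law}(y^{(m)}+\xi\mid y^\circ)-\pi*\operatorname{law}(\xi)\big\|_{\rm TV}\le e^{-c\kappa\omega}+C\sqrt N\,(5/6)^m .$$

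(b) *Let $X$ be an integer matrix such that $(U,X)$ has full column rank, and suppose $\omega'=\min\{\omega(U),\omega(U,X)\}\ge C_0\ell$. Then, for $m\ge1$,*
$$\mathrm E\big\|\operatorname{law}(T^{(m)}\mid y^\circ)-\operatorname{law}(T\mid S=U^{\mathsf T}y^\circ)\big\|_{\rm TV}\le e^{-c\omega'}+C\sqrt N\,(5/6)^m .$$

*Proof.* By Theorem 3.1 and Lemma 3.2, it suffices to work on $\mathcal A$, with the chain in equilibrium and with $\bar\pi$ in place of $\pi$.

Write (11) as $\chi(z)\phi_z(y)$, where $\phi_z$ is the $N(z+B\theta/5,B/5)$ density. Both $\bar\pi$ and $\tilde\pi$ are mixtures over $z$, with mixing densities proportional to $\chi(z)\sum_F\phi_z$ and $\chi(z)\int_F\phi_z$. Since $B/5\ge V/10$, (4) shows that these mixing distributions differ by at most $Ce^{-\omega/10}$. It remains to make the comparison for fixed $z$.

For (a), let $\phi^\Gamma$ be the $N(0,\Gamma)$ density. Apart from a common constant, the two smoothed densities at $x\in F$ are
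$$\frac{\sum_F\phi_z(y)\phi^\Gamma(x-y)}{\sum_F\phi_z(y)}\qquad\text{and}\qquad\frac{\int_F\phi_z(y)\phi^\Gamma(x-y)\,dy}{\int_F\phi_z(y)\,dy}.$$
As a function of $y$, the product in the numerators is proportional to a normal density with diagonal covariance $(5B^{-1}+\Gamma^{-1})^{-1}\ge\kappa V/11$. By (4), the ratio of the two densities is $1+O(e^{-\kappa\omega/11})$, uniformly in $x$ and $z$.

For (b), the probability of $T=t$ given $z$ under $\bar\pi$ is proportional to the sum of $\phi_z$ over the fiber $\{y\in F:X^{\mathsf T}y=t\}$ of $(U,X)$. Apply (4) to this larger design. The sum equals the corresponding integral up to a factor $1+O(e^{-\omega'/10})$, uniformly in $t$. The integral is proportional to the normal density used to draw $T^{(m)}$. □

Part (a) serves for any test statistic, including goodness-of-fit statistics. Add independent copies of $\xi$ to the observed data and to the outputs of $R$ independent runs. The joint distribution of these $R+1$ vectors is within $R$ times the bound in (a) of an exchangeable distribution. The level of the Monte Carlo rank test therefore exceeds its nominal value by at most that amount.

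## 4. Information retained by conditioning

For a real covariate $x$, the conditional likelihood for its coefficient has expected information
$$\mathcal I(x)=\mathrm E\operatorname{var}(x^{\mathsf T}Y\mid S).$$
This is a nonnegative quadratic form, and $\mathcal I(x)\le\|\tilde x\|^2=J(x\mid U)$.

### 4.1. Efficiency when $\omega$ is large

**Theorem 4.1.** *If $\omega\ge C_0\ell$, then $\mathcal I(x)\ge(1-C/\omega)\,J(x\mid U)$ for every $x\in\mathbb R^N$.*

*Proof.* Remove the cells determined by the model, so that (10) holds, and take $\|\tilde x\|=1$. Put $R=\tilde x^{\mathsf T}(Y-\mu)$, so that $\mathcal I(x)=1-\operatorname{var}\mathrm E[R\mid S]$. The vector $g=V\tilde x$ satisfies $U^{\mathsf T}g=0$ and $\sum g_j^2/v_j=1$.

Construct $w_j$ and $\psi_j$ by Lemma 2.3, now from the true mass functions $p_j$. Put $w=\prod w_j$, $p=\prod p_j$ and $W=\sum g_j\psi_j(Y_j)$. By independence and Lemma 2.3(iii),

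$$\operatorname{var}(R-W)\le C\sum_j\tilde x_j^2\le C/\omega,\qquad \mathrm E(W-\mathrm EW)^4\le C. \tag{12}$$

Next,
$$Wp+\partial_gw=\sum_jg_j\Big\{(\psi_jp_j+w_j')\prod_{i\ne j}w_i+\psi_jp_j\Big(\prod_{i\ne j}p_i-\prod_{i\ne j}w_i\Big)\Big\}.$$
Here $|g_j|\le\sqrt{v_j}$ and $\mathrm E|\psi_j(Y_j)|\le C/\sqrt{v_j}$. Parts (ii) and (iii) of Lemma 2.3 therefore give $\sum_{\mathbb Z^N}|Wp+\partial_gw|\le e^{-c\omega}$.

The function $w$ is a positive mixture of normal densities with covariance $V/5$. By (5), $|\sum_F\partial_gw|\le Ce^{-\omega/5}\sum_Fw$ for every fiber. Summing over fibers,
$$\mathrm E\big|\mathrm E[W\mid S]\big|\le e^{-c\omega}.$$
In particular $\mathrm EW^4\le C$. Hölder's inequality then gives
$$\mathrm E\big(\mathrm E[W\mid S]^2\big)\le\big(\mathrm E\big|\mathrm E[W\mid S]\big|\big)^{2/3}(\mathrm EW^4)^{1/3}\le e^{-c\omega}.$$
With (12), this shows that $\operatorname{var}\mathrm E[R\mid S]\le C/\omega$. □

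### 4.2. Hidden conditioning when $\omega$ is small

For $h>0$, consider the sublattices $\mathcal L\subset\mathcal M$, including $\{0\}$, that minimize $D(\mathcal L)/h^{\operatorname{rank}\mathcal L}$. The standard inequality
$$D(\mathcal L+\mathcal L')\,D(\mathcal L\cap\mathcal L')\le D(\mathcal L)\,D(\mathcal L')$$
shows that a sum of minimizers is a minimizer. Hence there is a largest one, $\mathcal M_h$. These lattices form the canonical filtration of Stuhler (1976) and Grayson (1984). Let $X_h$ be an integer matrix whose residuals are a basis of $\mathcal M_h$. It has at least one column if $\omega<h$.

**Lemma 4.2.** *The enlarged design satisfies $\omega(U,X_h)\ge h$. Every nonzero sublattice of the dual lattice $\mathcal M_h^*$, taken within the span of $\mathcal M_h$, has $D^{1/\operatorname{rank}}\ge1/h$.*

*Proof.* The first assertion follows from minimality and the identity
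$$\det J\big((X_h,X)\mid U\big)=\det J(X_h\mid U)\,\det J(X\mid U,X_h).$$
For the second, it suffices to treat a primitive sublattice $\mathcal L$, of rank $k$ say. Its annihilator in $\mathcal M_h$ has rank $\operatorname{rank}\mathcal M_h-k$ and Gram determinant $D(\mathcal L)D(\mathcal M_h)$. Minimality gives $D(\mathcal L)\ge h^{-k}$. □

**Theorem 4.3.** *Let $U$ be any integer design, and let $C_0\ell\le L\le\min_jv_j$.*

(a) *There is a function $f$ such that $X_{1/L}^{\mathsf T}Y=f(S)$ with probability at least $1-e^{-cL}$.*

(b) *For every $x\in\mathbb R^N$,*
$$(1-C/L)\,J(x\mid U,X_L)\ \le\ \mathcal I(x)\ \le\ J(x\mid U,X_{1/L})+e^{-cL}J(x\mid U).$$

*Proof.* Let $E$ be the span of $\mathcal M_{1/L}$. Define the random vector $\zeta\in E$ by $\langle\zeta,r\rangle=r^{\mathsf T}(Y-\mu)$ for all $r\in E$, where the inner product is that of $\|\cdot\|$. Data sets with the same $S$ differ by a move, so their values of $\zeta$ differ by an element of $\mathcal M_{1/L}^*$. Thus $S$ determines the coset of $\zeta$. Since $S$ and $\zeta$ together determine $X_{1/L}^{\mathsf T}Y$, define $f$ by guessing that $\zeta$ is a shortest vector in its coset.

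A wrong guess requires $r^{\mathsf T}(Y-\mu)\ge\|r\|^2/2$ for some nonzero $r\in\mathcal M_{1/L}^*$. Let $\mathcal B$ be the event that $|Y_j-\mu_j|\le v_j$ for all $j$. By (6), it fails with probability at most $2Ne^{-L/4}$. For every real $t$,
$$\mathrm E\big[e^{t(Y_j-\mu_j)};\,|Y_j-\mu_j|\le v_j\big]\le e^{v_jt^2};$$
this follows from (6) when $|t|\le1$, and from the truncation otherwise. Taking $t=r_j/4$ in cell $j$ gives
$$\mathrm P\big(r^{\mathsf T}(Y-\mu)\ge\|r\|^2/2,\ \mathcal B\big)\le e^{-\|r\|^2/16}.$$
By Lemma 4.2 and (3), the sum over nonzero $r$ is at most $e^{-L/32}$. This proves (a).

Conditioning on more statistics reduces the expected conditional variance. The lower bound in (b) is therefore Theorem 4.1 for the design $(U,X_L)$, which has $\omega(U,X_L)\ge L$.

For the upper bound, write $\tilde x=x_0+x_1$, with $x_0\in E$ and $x_1$ orthogonal to $E$. Then $\mathcal I(x_1)\le\|x_1\|^2=J(x\mid U,X_{1/L})$. Let $Y'$ be a conditionally independent copy of $Y$ given $S$. The fourth cumulant of $Y_j$ is at most $v_j$, and $v_j\ge1$, so for every $r$,

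$$\mathrm E\{r^{\mathsf T}(Y-Y')\}^4\le16\,\mathrm E\{r^{\mathsf T}(Y-\mu)\}^4\le64\|r\|^4. \tag{13}$$

By (a), $x_0^{\mathsf T}(Y-Y')=0$ with probability at least $1-2e^{-cL}$. The Cauchy–Schwarz inequality and (13) give
$$\mathcal I(x_0)=\tfrac12\mathrm E\{x_0^{\mathsf T}(Y-Y')\}^2\le e^{-cL}\|x_0\|^2 .$$
The triangle inequality for $\sqrt{\mathcal I}$ completes the proof. □

**Corollary 4.4.** *If $C_0\ell\le L\le\min_jv_j$ and $\omega<1/L$, some integer covariate $x$ has $J(x\mid U)>0$ and $\mathcal I(x)\le e^{-cL}J(x\mid U)$. Its sufficient statistic equals a function of $S$ with probability at least $1-e^{-cL}$.*

*Proof.* Take any column of $X_{1/L}$. □

## 5. The criterion for certain designs

No general method for computing $\omega$ is offered. This section bounds it by means of short moves and by means of symmetry, and then explains why the chain does not return integer data sets.

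### 5.1. Designs with short moves

**Lemma 5.1.** *If there are $N-d$ linearly independent moves with $\sum_j g_j^2/v_j\le1/h$, then $\omega\ge h$.*

*Proof.* Given $X$ as in (2), choose $k$ of these moves, forming a matrix $G$, so that $X^{\mathsf T}G$ is nonsingular. This integer matrix is unchanged when $X$ is replaced by its residuals. The Cauchy–Schwarz inequality for determinants and Hadamard's inequality give
$$1\le\det(X^{\mathsf T}G)^2\le\det J(X\mid U)\,\det(G^{\mathsf T}V^{-1}G)\le h^{-k}\det J(X\mid U).\qquad\square$$

In a hierarchical model for a three-way table, the moves are spanned by $\pm1$ contrasts on at most eight cells. Hence $\omega\ge\min_jv_j/8$, whatever the numbers of levels.

Next take the covariate $u=(1,i,\dots,i^{N-1})$ from the example of Kolassa (1999) as the only column of $U$, and let all variances equal $v$. The moves with adjacent entries $(i,-1)$ give a lower bound on $\omega$. Taking $X$ to consist of the last $N-1$ unit vectors gives $\det J=v^{N-1}/\sum u_j^2$, and so an upper bound:
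$$v/(i^2+1)\le\omega\le v/i^2 .$$

### 5.2. Designs without short moves

Consider a $2^q$ table and the model with all interactions of at most $a$ factors. Every nonzero move changes at least $2^{a+1}$ cells [Kahle (2010)]. With equal variances, Lemma 5.1 would therefore demand counts exponentially large in $a$. In fact counts of order $q^2$ suffice.

**Theorem 5.2.** *If $a\le q/5$ and $q$ exceeds an absolute constant, then $\omega\ge\min_jv_j/2$.*

*Proof.* Since $J$ is increasing and homogeneous in $V$, take $V=I$. Index the cells by $\{\pm1\}^q$. For $A\subset\{1,\dots,q\}$, let $\chi_A$ be the product of the coordinates in $A$. The columns of $U$ may be taken to be the $\chi_A$ with $|A|\le a$, so that $\det U^{\mathsf T}U=2^{qd}$.

Suppose $\omega<1/2$. Then $\mathcal M_{1/2}$ has rank $k\ge1$ and $D(\mathcal M_{1/2})<2^{-k}$. Being the largest minimizer, it is invariant under permutations and sign changes of the factors. Its span is therefore spanned by the $\chi_A$ with $|A|$ in some set of sizes greater than $a$. Put $a'=\lfloor q/4\rfloor-1$.

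If one of these sizes lies strictly between $a'$ and $q-a'$, then $k\ge\binom q{a'+1}\ge qd$ for large $q$. The Gram determinant of $(U,X_{1/2})$ is a positive integer. Hence $D(\mathcal M_{1/2})\ge2^{-qd}\ge2^{-k}$, a contradiction.

Otherwise each set $A$ involved is *low*, with $|A|\le a'$, or *high*, with $|A|\ge q-a'$. Attach a move to each, supported on a subcube whose remaining coordinates equal $1$.

- For low $A$, use $\chi_A$ on the subcube with free coordinates $A$. Its inner product with $\chi_{A'}$ is $2^{|A|}$ if $A'\supset A$, and zero otherwise.
- For high $A$, choose $A_0\subset A$ of size $a'+1$, and use $\chi_{A_0}$ on the subcube with free coordinates $A_0\cup A^c$. Its inner product with $\chi_{A'}$ is $2^{|A_0|+|A^c|}$ if $A_0\subset A'\subset A$, and zero otherwise.

List the high sets by increasing size, and then the low sets by decreasing size. The matrix pairing these $k$ moves with the orthonormal vectors $2^{-q/2}\chi_A$ is triangular. Its diagonal entries lie in $(0,1]$, because $2a'+1\le q/2$. The matrix pairing the same moves with a basis of $\mathcal M_{1/2}$ is thus nonsingular, and it is integral. Comparing the two determinants gives $D(\mathcal M_{1/2})\ge1$, again a contradiction. □

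### 5.3. Simulating whole data sets

Theorem 3.3 simulates statistics or smoothed data. Simulating integer data sets under the same condition would solve a lattice problem generally believed to be intractable. The reduction follows the one for discrete normal sampling in Regev (2009). For a lattice of rank $k$, let $\lambda$ be the least radius of a ball about the origin containing $k$ linearly independent lattice vectors.

**Theorem 5.3.** *Consider Poisson models with $\gamma=0$, all means equal to an integer $n$, and $\omega\ge C_0\ell$. Suppose a randomized algorithm, running in time polynomial in the binary length of $(U,n,y^\circ)$, samples $\pi$ with average total variation error at most $1/100$ for all such models. Then, given a basis of any full-rank lattice in $\mathbb Z^k$, one can find $k$ linearly independent lattice vectors of length at most $C\lambda\sqrt k\log(2k)$ in randomized polynomial time.*

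*Proof.* Write $|\cdot|$ for the usual Euclidean norm. Let $A$ be the basis matrix, and let $M$ be an integer of polynomial length exceeding the operator norm of $A^{-1}$. Take $N=2k$ and $U^{\mathsf T}=(MA,-I)$. The moves are the vectors $g=(z,MAz)$ with $z\in\mathbb Z^k$, and
$$M|Az|\le|g|\le\sqrt2\,M|Az| .$$
Lemma 5.1 gives $\omega\ge n/(2M^2\lambda^2)$. Among polynomially many powers of 2 there is thus an $n\le C\ell M^2\lambda^2$ for which $\omega\ge C_0\ell$ and Theorem 4.1 gives $\mathcal I\ge0.95J$. Try all of these powers, and consider this one.

Simulate $Y$, and suppose first that $Y'$ is an exact draw from its conditional distribution. By Markov's inequality, $|Y-Y'|^2\le400kn$ with probability at least $0.99$. Given fewer than $k$ moves, choose $x$ annihilating them with $\|\tilde x\|=1$. Then $\mathrm E\{x^{\mathsf T}(Y-Y')\}^2\ge1.9$. By (13) and the Cauchy–Schwarz inequality, $x^{\mathsf T}(Y-Y')\ne0$ with probability at least $1.9^2/64>1/18$.

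With the assumed algorithm, each trial therefore gives, with probability at least $1/30$, a move of length at most $20\sqrt{kn}$ outside the span of the short moves already found. After $Ck$ trials there are $k$ independent such moves with high probability. Their vectors $Az$ have the stated length. Selecting independent vectors greedily by length, from all those collected, does at least as well. □
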